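# The Price of Unknown Gradient Norms in Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In over-the-air federated learning (FL), each device must fit its gradient into a peak-power constraint without knowing how large the other gradients are. Dividing by the worst-case norm wastes power, while normalizing biases the model when data are heterogeneous. We determine what this uncertainty costs. Let $K$ devices train an $N$-dimensional model with $m$ channel uses per round, and let the gradient norms be known only up to a factor $D$. For all fixed Lipschitz transmit maps and all server algorithms, we prove that the asymptotic training error is inflated by a factor of order at least $D^{2/\lfloor m/N\rfloor}$ whenever $N\le m<KN$. A multi-range map with one more channel use attains this order, and attains the leading constant when there are many devices. Hence worst-case scaling is optimal at $m=N$, and the penalty stays polynomial until the bandwidth of orthogonal access, where it drops to $O(\ln^2D)$. We also treat arbitrary encoders without feedback, including digital and time-varying ones. At high signal-to-noise ratio (SNR), aggregation to a small relative accuracy $\delta$ takes asymptotically $\min\{K,1+\ln D/\ln(1/\delta)\}$ times as many channel uses as with known norms. At low SNR the factor is bounded.

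**Index Terms**—Federated learning, over-the-air computation, gradient normalization, dynamic range, minimax lower bounds.

## I. Introduction

An FL system trains a model by repeatedly averaging gradients that mobile devices compute from their private data. With over-the-air computation, the devices transmit simultaneously and the channel performs the addition. A round then occupies $N$ channel uses, instead of the $KN$ needed to hear $K$ devices separately.

For the channel to add gradients correctly, all devices must use a common scale. This scale is usually derived from an upper bound $G$ on the gradient norm, as in [2]. When the actual norms are far below $G$, most of the transmit power goes unused. Several methods therefore flatten the norm before transmission, by taking signs [3] or by standardizing [4]. Fan, An, Zuo and Hu [1] proposed sending the normalized gradient, so that the transmit power no longer depends on the norm.

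The analysis in [1] assumes that each local gradient lies within an angle $\theta<\pi/2$ of the global one. For a global loss $F=\sum_kp_kF_k$, this gives $\|\nabla F\|\ge\cos\theta\sum_kp_k\|\nabla F_k\|$, so all local gradients vanish at the optimum. Without such agreement, normalization cannot be exact: doubling one local loss moves the optimum and changes no signal.

This leaves open the question that motivated [1]. Can some transmit map be correct for all gradients up to $G$, yet perform as if the norm were known when the gradients are small? For a single device, logarithmic companding nearly does so. We show that superposition changes the answer, and we find the best possible tradeoff.

### A. Related Works

Power-control designs such as [2], [5] optimize linear transmit maps under a known norm bound. Jha, Mayekar and Tyagi [6] prove lower bounds for one transmitter with a known norm bound, and their analog schemes are linear by definition.

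The bias caused by clipping is quantified in [7], and error feedback can remove the bias of smoothed normalization [8]. Boudou et al. [9] show that only positively affine aggregation preserves monotonicity of the update. These results concern given update rules. They do not limit a server that has extra bandwidth and decodes nonlinearly.

The closest work is that of Razavikia [10], who gives conditions under which continuous over-the-air encoders must be affine in at most two moments of their inputs. Our result for $m=N$ is a rigidity statement of the same kind. Our main results concern vector inputs at larger bandwidths, where exact non-affine maps do exist, and the dependence of their error on the input norm. For a particular occupancy-based scheme, Azimi-Abarghouyi [11] finds a logarithmic dynamic-range penalty. Wagstaff et al. [12] show that some symmetric functions of $K$ scalars need $K$ continuous additive features. The sum needs only one, so our obstruction has a different origin: bounded amplitude together with noise.

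Several tools are borrowed. Rank arguments for smooth communication go back to Abelson [13], and twisted analog modulation to Shannon [14]. Lemma 1 is a standard local minimax argument [18]. Theorem 2 adapts the peeling of geometric scales in [15], and Theorem 4 uses compute-and-forward [16] and random rotation [17].

### B. Contributions and Outline

- **A bandwidth law for analog maps:** With $J<K$ times the minimal bandwidth, unknown norms cost a factor of order $D^{2/J}$. The lower bound holds for every Lipschitz map and every server algorithm. Its main ingredient is a dimension-growth lemma based on Brouwer's fixed-point theorem.
- **An optimal transmit map:** Using one extra channel use, a bank of linear maps with staggered ranges matches the bound within a factor of 4 as $D\to\infty$. With many devices it matches the leading constant.
- **Power control over all analog maps:** For unequal channels, we determine the optimal worst-case error up to $K$ channel uses.
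- **A law for arbitrary encoders:** Without feedback, we determine the cost of accurate high-dimensional aggregation within a factor of $2e$ at every SNR, and to first order at high SNR.

Section II gives the model. Section III states the lower bounds, Section IV the matching designs, and Section V concludes. All proofs are in the appendices.

## II. System Model

An edge server (ES) and $K\ge2$ devices minimize

$$F(w)=\sum_{k=1}^Kp_kF_k(w)+\frac M2\|w\|^2,\qquad w\in\mathbb R^N,\tag{1}$$

where $M>0$ and the weights $p_k>0$ sum to one.

**Assumption 1 (Smoothness and Convexity).** Each $F_k$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded Gradient Norm).** $\|\nabla F_k(w)\|\le G$ for all $k$ and $w$.

Keeping the regularizer separate makes strong convexity compatible with Assumption 2. Proposition 1 covers the alternative. No similarity among the local losses is assumed.

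Let $w^*$ minimize $F$. The *level* of an instance is $\max_k\|\nabla F_k(w^*)\|$. The devices do not know it, and we want good performance at all levels in $[G_0,G]$. The *dynamic range* is $D=G/G_0$.

Round $t$ has three steps.

- **Step 1 (Broadcast):** The ES sends a model $w^{(t)}$.
- **Step 2 (Local Encoding):** Device $k$ computes $\nabla F_k(w^{(t)})$ and forms $x_k^{(t)}\in\mathbb R^m$ with $\|x_k^{(t)}\|\le1$.
- **Step 3 (Aggregation):** The ES receives $y^{(t)}=\sum_kA_kx_k^{(t)}+z^{(t)}$, with independent noise $z^{(t)}\sim\mathcal N(0,\sigma^2I)$.

Here $A_k>0$ is the channel gain of device $k$ times its largest amplification factor. After $T$ rounds the ES outputs $\hat w_T$. Its algorithm is arbitrary, may be randomized, and may depend on $T$.

Put $\gamma_k=p_k/A_k$, and number the devices so that $\gamma_1\ge\dots\ge\gamma_K$. The system is *symmetric* if $p_k=1/K$ and $A_k=A$ for all $k$. We then write $\gamma=1/(KA)$.

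## III. Convergence Analysis

### A. Case I: With Fixed Analog Transmit Maps

As in [1], each device applies a fixed map to its current gradient:

$$x_k^{(t)}=\phi_k\big(\nabla F_k(w^{(t)})\big).$$

We allow any Lipschitz map $\phi_k$ from the ball of radius $G$ to the unit ball of $\mathbb R^m$, with no bound on its Lipschitz constant. Clipping, companding, smoothed normalization and neural encoders are included. Performance at level $\zeta$ is measured by

$$\mathcal E(\zeta)=\limsup_{T\to\infty}\ \frac{M^2T}{\sigma^2}\sup_{\text{level}\le\zeta}\mathbb E\|\hat w_T-w^*\|^2 .\tag{2}$$

The gap $F(\hat w_T)-F(w^*)$ lies between $M/2$ and $(L+M)/2$ times this squared distance. Exact normalization and signs are not Lipschitz, but they have $\mathcal E(\zeta)=\infty$ because they do not distinguish $g$ from $g/2$.

*Conservative scaling*, $\phi_k(g)=\gamma_kg/(\gamma_1G)$, attains $\mathcal E(\zeta)=N\gamma_1^2G^2$ by Lemma 3 below. It would attain $N\gamma_1^2\zeta^2$ if $\zeta$ were the known bound. For a symmetric system we therefore define the *price of unknown norms* as

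$$\Pi=\sup_{G_0\le\zeta\le G}\frac{\mathcal E(\zeta)}{N\gamma^2\zeta^2}.\tag{3}$$

This is the factor by which the number of rounds grows when a small error is required. Conservative scaling has $\Pi=D^2$.

A *configuration below $\zeta$* is a set $\mathcal S$ of devices together with points $g_k$, $k\in\mathcal S$, such that $\|g_k\|<\zeta$ and $\phi_k$ is differentiable at $g_k$. Let $B_k\in\mathbb R^{m\times N}$ be $A_k$ times the Jacobian of $\phi_k$ at $g_k$. Let $V\subseteq\mathbb R^m$ be the sum of the column spaces of the $B_k$. We call $\dim V$ the *dimension* of the configuration.

**Lemma 1.** Suppose $\mathcal E(\zeta)<\infty$. Every configuration below $\zeta$ has a unique matrix $\Lambda\in\mathbb R^{N\times m}$ that vanishes on $V^\perp$ and satisfies $\Lambda B_k=p_kI$ for all $k\in\mathcal S$. Moreover, $\|\Lambda\|_F^2\le\mathcal E(\zeta)$.

*Proof:* See Appendix A.

We call $\Lambda$ the *local decoder*. Its $N$ singular values are the factors by which channel noise is amplified. The empty configuration has $\Lambda=0$.

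**Lemma 2.** Suppose $\mathcal E(G)<\infty$. Take a configuration below $G$, a device $k\notin\mathcal S$, and $0<\rho\le G$. If $r$ singular values of the local decoder are smaller than $\gamma_k\rho$, then device $k$ can be added at a point with $\|g_k\|<\rho$ so that the dimension grows by at least $r$. No singular value of the local decoder decreases.

*Proof:* See Appendix B.

A small noise gain requires a steep map, and a bounded map cannot stay steep without bending. Lemma 2 shows that each bend occupies new dimensions of the received signal, of which there are only $m$.

For $m\ge N$, define

$$J=\lfloor m/N\rfloor,\qquad q=(J+1)N-m,\qquad c_{J,q}=\binom{q+J-1}{J}^{1/J},$$

so that $1\le q\le N$. Also define

$$\mathcal C(m)=\min\Big\{\sum_{i:\,n_i<K}\gamma_{n_i}^2\ :\ n_1,\dots,n_N\in\{1,\dots,K\},\ \sum_in_i\le m\Big\}.\tag{4}$$

**Theorem 1.** Let $m\ge N$. The following hold for all Lipschitz maps and all ES algorithms.

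(a) If $m=N$ and $\mathcal E(G)<\infty$, then $\mathcal E(\zeta)\ge N\gamma_1^2G^2$ for every $\zeta\in(0,G]$.

(b) In a symmetric system with $m<KN$,

$$\Pi\ \ge\ \frac{\lceil q/J\rceil}{N}\,D^{2/J}\ \ge\ \frac{c_{J,q}}{4N}\,D^{2/J}.$$

(c) In a symmetric system with $K\ge m-N+2$,

$$\Pi\ \ge\ \frac{c_{J,q}}{N}\,D^{2/J}-1.$$

If $K\ge m+N$, this also holds when the devices share one map that is merely continuous.

(d) For arbitrary weights and channels, $\mathcal E(G)\ge G^2\mathcal C(m)$.

*Proof:* See Appendix C.

**Remark 1.** At the bandwidth used in [1], a map either loses the $1/T$ rate or is no better than conservative scaling at any level. For $m=JN$, part (b) gives $\Pi\ge D^{2/J}/J$. With $K=20$ and $D=10^3$, the price is at least $10^6$, $500$ and $33$ for $J=1,2,3$.

The bound survives when the regularizer is moved into the local losses, so that the ES only has to find a zero of the summed gradient.

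**Proposition 1.** Drop the last term of (1), and let each $F_k$ be $M$-strongly convex and $L$-smooth with $L>M$. Impose the bound $G$ only at $w^*$, and let the maps be Lipschitz on all of $\mathbb R^N$. Then Theorem 1(b) and the first claim of Theorem 1(c) hold with $K$ replaced by $\lfloor K/2\rfloor$ in their conditions on $m$.

*Proof:* See Appendix D.

### B. Case II: With Arbitrary Open-Loop Encoders

Now let $x_k^{(t)}$ be any measurable function of $t$, of the gradients device $k$ has computed so far, and of randomness shared by all parties. This includes quantization, lattice codes, error feedback and scheduled changes of scale. The system is symmetric, and $S=A^2/(m\sigma^2)$ is the SNR of one device per channel use.

A scheme is *$(\delta,\alpha)$-accurate* if, on every instance, with $\zeta$ denoting its level,

$$\Pr\big\{\|\hat w_T-w^*\|>\delta\max\{\zeta,G_0\}/M\big\}\le\alpha .$$

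For linear losses $F_k(w)=\langle g_k,w\rangle$, this is the *aggregation task*: estimate $\frac1K\sum_kg_k$ to within $\delta\max\{G_0,\max_k\|g_k\|\}$.

**Theorem 2.** Let $N\ge2$ and $K\delta\le1/2$, and put

$$\ell=\min\Big\{K,\ 1+\frac{\ln D}{\ln(1/(K\delta))}\Big\}.\tag{5}$$

Every scheme that is $(\delta,\alpha)$-accurate on linear losses satisfies

$$\frac{mT}2\ln\big(1+\lceil\ell\rceil S\big)\ \ge\ (N-1)\Big[(1-\alpha)\,\ell\ln\frac1{K\delta}-\lceil\ell\rceil\ln6\Big].$$

This remains true if the ES is told every gradient norm for free.

*Proof:* See Appendix E.

**Remark 2.** The quantity $\ell\ln(1/(K\delta))$ is the smaller of $\ln(D/(K\delta))$ and $K\ln(1/(K\delta))$. To first order, these are the costs per coordinate of computing in fixed point over the whole range and of decoding every device separately. Sending the norms over a side channel avoids neither.

## IV. Minimization of FL Training Error

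### A. Optimization for Case I

We first convert a decoder into a training algorithm. For $\psi:\mathbb R^m\to\mathbb R^N$ and $z\sim\mathcal N(0,I)$, write

$$e=\psi\Big(\sum_kA_k\phi_k(g_k)+\tau z\Big)-\sum_kp_kg_k .$$

**Lemma 3.** Let $U:[0,G]\to[0,\infty)$ be nondecreasing. Suppose that as $\tau\to0$, uniformly over $\|g_k\|\le G$,

$$\|\mathbb Ee\|=O(\tau^2),\qquad \mathbb E\|e\|^2\le\tau^2\big(U(\max_k\|g_k\|)+o(1)\big).\tag{6}$$

Then a single ES algorithm attains $\mathcal E(G)\le U(G)$, and $\mathcal E(\zeta)\le U(\zeta')$ whenever $\zeta<\zeta'\le G$.

*Proof:* See Appendix F.

Our *multi-range map* sends each coordinate several times at different gains. A device mutes a copy when its gradient norm exceeds the *range* of that copy. One further channel use tells the ES which copies are intact, and the ES reads the most sensitive of them.

The ranges are chosen as follows. Put $C=c_{J,q}D^{2/J}$ and

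$$a_{i,j}=G\,C^{-j/2}\binom{i+j-1}{j}^{1/2}.\tag{7}$$

Each coordinate $i\le q$ gets the $J$ ranges $a_{i,0},\dots,a_{i,J-1}$. Every other coordinate gets the $J+1$ ranges $GD^{-j/(J+1)}$, $0\le j\le J$. This makes $m$ copies in total.

**Theorem 3.** Fix $K$, $N$ and $m\ge N$.

(a) In a symmetric system, the multi-range map uses $m+1$ channel uses and attains

$$\Pi\le(1+o(1))\frac{c_{J,q}}N\,D^{2/J}\qquad(D\to\infty).$$

(b) In a symmetric system, $KN$ channel uses suffice for $\Pi\le2K\operatorname{arsinh}^2D$.

(c) For arbitrary weights and channels and any $\varepsilon>0$, $m+K$ channel uses suffice for $\mathcal E(G)\le G^2\mathcal C(m)+\varepsilon$.

*Proof:* See Appendix G.

**Remark 3.** Parts (a) and (b) show that the exponent, the constant and the threshold $KN$ in Theorem 1 are sharp, up to the one extra channel use. Part (c) and Theorem 1(d) reduce worst-case power control over all Lipschitz maps to the integer problem (4). In its solution, the $n_i-1$ weakest devices send coordinate $i$ privately and the others add it linearly over the air. When $n_i=K$, all devices send it privately.

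### B. Optimization for Case II

Fix $K$, $S$ and $\lambda\ge0$, and let $D=(K\delta)^{-\lambda}$, so that $\ell=\min\{K,1+\lambda\}$. Let $\nu(\delta)$ be the infimum of the numbers $\nu$ such that the aggregation task can be solved in $\nu N$ channel uses with $\alpha\to0$ as $N\to\infty$. Define

$$R(x)=\max_{0<f\le1}f\ln(x/f),$$

which equals $x/e$ for $x\le e$ and $\ln x$ for $x\ge e$.

**Theorem 4.** As $\delta\to0$,

$$\frac{2\ell-o(1)}{\ln(1+\lceil\ell\rceil S)}\ \le\ \frac{\nu(\delta)}{\ln(1/\delta)}\ \le\ \frac{2\ell+o(1)}{R(\ell S)} .$$

When $\ell=K$, the lower bound is attained at every SNR.

*Proof:* See Appendix H.

**Remark 4.** The ratio of the two limiting bounds is at most $2e$ and tends to 1 as $S\to\infty$. Known norms correspond to $\ell=1$. So at high SNR, unknown norms multiply the number of channel uses by $\ell$. When $\ell S\le e$, they multiply it by at most $e$. Coding can thus recover the power that conservative scaling wastes, but it cannot recover the bandwidth.

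## V. Conclusion

With heterogeneous data, the gain from flattening gradient norms is governed by bandwidth. Fixed analog maps gain nothing at the minimal bandwidth, take the $J$th root of the penalty at $J$ times that bandwidth, and reach a polylogarithmic penalty only with orthogonal access. Arbitrary open-loop encoders must pay either for the whole dynamic range or for every device.

These results concern devices that receive no scale from the ES, so they also measure what such feedback could save. Case I is asymptotic in $T$, and its extension to merely continuous maps with few devices is open. In Case II the lower bound applies to whole training runs, while the matching scheme covers one aggregation.

## Appendix A: Proof of Lemma 1

Let $B=[B_k]_{k\in\mathcal S}$, $W=[p_kI]_{k\in\mathcal S}$ and $\tau=\sigma/\sqrt T$. For $v=(v_k)_{k\in\mathcal S}$, give each device $k\in\mathcal S$ the loss $\langle g_k+\tau v_k,w\rangle$, and give the others the zero loss. For fixed $v$ and large $T$, the level is below $\zeta$, and

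$$w^*=-\frac1M\Big(\sum_{k\in\mathcal S}p_kg_k+\tau Wv\Big).$$

The received vectors are i.i.d. Gaussian and do not depend on the broadcast models, so their average is a sufficient statistic. Subtract its mean at $v=0$ and divide by $\tau$. By differentiability, the result $u$ has law $\mathcal N(Bv+o(1),I)$, which tends to $\mathcal N(Bv,I)$ in total variation.

The output $\hat w_T$ defines a randomized estimator $\hat a_T(u)$ of $Wv$, whose mean squared error is the normalized error in (2). Hence, for every $v$ and every $c>0$,

$$\limsup_T\ \mathbb E_{u\sim\mathcal N(Bv,I)}\min\{c,\|\hat a_T(u)-Wv\|^2\}\le\mathcal E(\zeta).$$

The integrand is bounded, so by Fatou's lemma this also holds after averaging over $v\sim\mathcal N(0,sI)$. Under that prior, the posterior of $Wv$ is Gaussian with covariance

$$\Sigma_s=W(B^{\mathsf T}B+I/s)^{-1}W^{\mathsf T}.$$

By Anderson's lemma [18], the posterior mean minimizes the truncated loss. Therefore $\mathbb E\min\{c,\|X\|^2\}\le\mathcal E(\zeta)$ for $X\sim\mathcal N(0,\Sigma_s)$. Letting $c\to\infty$ gives $\operatorname{tr}\Sigma_s\le\mathcal E(\zeta)$.

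As $s\to\infty$, this trace stays bounded only if $\ker B\subseteq\ker W$. It then tends to $\|WB^+\|_F^2$, where $B^+$ is the pseudoinverse. The matrix $\Lambda=WB^+$ has the required properties, and these determine it on both $V$ and $V^\perp$. ∎

## Appendix B: Proof of Lemma 2

Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the span of $r$ left singular vectors of $\Lambda$ whose singular values are below $\gamma_k\rho$. Define

$$f(g)=Q\Lambda\phi_k(g)/\gamma_k,\qquad h(g)=g-f(g).$$

Since $\|\phi_k\|\le1$, we have $\|f\|\le\rho'$ for some $\rho'<\rho$.

Take any $x$ with $\|x\|<\rho-\rho'$. The map $g\mapsto x+f(g)$ sends the closed ball of radius $\rho$ into its interior. By Brouwer's theorem it has a fixed point, at which $h(g)=x$. So the image under $h$ of the open ball of radius $\rho$ has positive volume.

A Lipschitz map is differentiable almost everywhere, and the volume of its image is at most the integral of its absolute Jacobian determinant [19]. Hence there is a point $g_k$ with $\|g_k\|<\rho$ at which $\phi_k$ is differentiable and the Jacobian $I-Q\Lambda B_k/p_k$ of $h$ is invertible. Multiplying this Jacobian on the left by $p_kQ$ gives $Q(p_kI-\Lambda B_k)$, which must have rank $r$. Thus

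$$\operatorname{rank}(p_kI-\Lambda B_k)\ge r.$$

Add device $k$ at $g_k$, and let $V'$ and $\Lambda'$ belong to the new configuration. Let $P_V$ be the orthogonal projection onto $V$. Uniqueness in Lemma 1 gives $\Lambda=\Lambda'P_V$, so

$$p_kI-\Lambda B_k=\Lambda'(I-P_V)B_k .$$

It follows that $\dim V'-\dim V=\operatorname{rank}((I-P_V)B_k)\ge r$. Finally, $\Lambda\Lambda^{\mathsf T}=\Lambda'P_V\Lambda'^{\mathsf T}\preceq\Lambda'\Lambda'^{\mathsf T}$, so no singular value decreases. ∎

## Appendix C: Proof of Theorem 1

We may assume $\mathcal E(G)<\infty$. Applying Lemma 2 to the empty configuration shows that any single device has a configuration of dimension $N$ below any $\zeta>0$.

*Part (a).* Take such a configuration for device $K$. Its dimension is already $m$, so adding device 1 with $\rho=G$ cannot increase it. By Lemma 2, every singular value of its local decoder is at least $\gamma_1G$. Lemma 1 gives the claim.

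*Part (b).* Put $u=\lceil q/J\rceil$ and $\zeta_j=G_0D^{j/J}$, and suppose that $\Pi<uD^{2/J}/N$. For $j<J$, any configuration below $\zeta_j$ satisfies

$$\|\Lambda\|_F^2\le\Pi N\gamma^2\zeta_j^2<u\gamma^2\zeta_{j+1}^2 .$$

So at least $N-u+1$ singular values are below $\gamma\zeta_{j+1}$. By Lemma 2, one more device raises the dimension by that amount and keeps the configuration below $\zeta_{j+1}$.

Start with one device below $\zeta_0$ and repeat this step $J$ times, using $J+1\le K$ devices. Since $J(u-1)<q$, the dimension reaches at least

$$N+J(N-u+1)>(J+1)N-q=m,$$

which is impossible. The second inequality of (b) follows from

$$c_{J,q}\le\binom{(u+1)J}{J}^{1/J}\le\frac{(u+1)^{u+1}}{u^u}\le4u .$$

*Part (c).* For $n\ge0$, let $x_n$ be the infimum of $\zeta^2$ over those $\zeta\in[G_0,G]$ for which some configuration below $\zeta$ has at most $n+1$ devices and dimension at least $N+n$. Put $x_n=G^2$ if there is none. Then $x_0=G_0^2$, and $x_n=G^2$ for $n>m-N$. We claim that

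$$x_{n+1}+\dots+x_{n+N}\le N(\Pi+1)\,x_n .\tag{8}$$

This is clear if $x_n=G^2$. Otherwise $n\le m-N$. Take a qualifying configuration below some $\zeta$, with singular values $s_1\le\dots\le s_N$. It leaves a device unused, because $n+1<K$. Applying Lemma 2 with $\rho$ just above $\max\{\zeta,s_i/\gamma\}$ gives

$$x_{n+i}\le\max\{\zeta^2,s_i^2/\gamma^2\}.$$

If no such $\rho\le G$ exists, this inequality is trivial. Summing over $i$ and using Lemma 1 bounds the left side of (8) by $N(1+\Pi)\zeta^2$. Taking the infimum over $\zeta$ proves (8).

Applying (8) $J$ times yields

$$\big(N(\Pi+1)\big)^JG_0^2\ \ge\sum_{1\le i_1,\dots,i_J\le N}x_{i_1+\dots+i_J}.$$

A term equals $G^2$ whenever $\sum_li_l>m-N$, that is, whenever $\sum_l(N-i_l)\le q-1$. Since $q\le N$, there are exactly $\binom{q+J-1}{J}$ such tuples. Taking $J$th roots proves the first claim.

Now let the devices share a continuous map $\phi$, and let $K\ge m+N$. We use the following theorem [20]: if a compact connected subset of $\mathbb R^n$ has affine hull $\mathbb R^n$, then the sum of $n$ copies of it has nonempty interior.

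Put $\Gamma(g)=(g/K,\ A\phi(g)-A\phi(0))$, and let $\widetilde V_\zeta$ be the span of $\{\Gamma(g):\|g\|\le\zeta\}$. Its dimension is at most $K$, so the sums $\sum_k\Gamma(g_k)$ with $\|g_k\|\le\zeta$ cover a relatively open subset of $\widetilde V_\zeta$. Perturb a point of this subset by $\tau v$, with $v\in\widetilde V_\zeta$. Appendix A then applies, with $W$ and $B$ the two coordinate projections of $\widetilde V_\zeta$.

Write $V_\zeta$ for the span of $\{\phi(g)-\phi(0):\|g\|\le\zeta\}$. We obtain a matrix $\Lambda_\zeta$ that vanishes on $V_\zeta^\perp$ and satisfies

$$\Lambda_\zeta(\phi(g)-\phi(0))=\gamma g\quad(\|g\|\le\zeta),\qquad\|\Lambda_\zeta\|_F^2\le\mathcal E(\zeta).$$

In particular, $\dim V_\zeta\ge N$. Let $\rho\ge\zeta$. Taking $g=\pm\rho a$ for a unit vector $a$ gives $\|\Lambda_\rho^{\mathsf T}a\|\ge\gamma\rho$. If $r$ singular values of $\Lambda_\zeta$ are below $\gamma\rho$, then $(\Lambda_\rho-\Lambda_\zeta)^{\mathsf T}$ is therefore injective on an $r$-dimensional subspace. Since $\Lambda_\rho-\Lambda_\zeta=\Lambda_\rho(P_{V_\rho}-P_{V_\zeta})$, we get $\dim V_\rho\ge\dim V_\zeta+r$. This replaces Lemma 2 in the proof of (8), with $x_n$ now defined by the condition $\dim V_\zeta\ge N+n$.

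*Part (d).* Add the devices in the order $K,K-1,\dots,1$, each time using Lemma 2 with $\rho=G$ and the largest admissible $r$. Let $s_1,\dots,s_N$ be the final singular values. Device $K$ contributes dimension $N$. Singular values never decrease, so each device $k<K$ contributes at least $\#\{i:s_i<\gamma_kG\}$.

Thus $n_i=1+\#\{k<K:\gamma_kG>s_i\}$ satisfies $\sum_in_i\le m$. If $n_i<K$, the ordering of the $\gamma_k$ gives $s_i\ge\gamma_{n_i}G$. Hence $\mathcal E(G)\ge\sum_is_i^2\ge G^2\mathcal C(m)$. ∎

## Appendix D: Proof of Proposition 1

It suffices to prove Lemma 1 for configurations with at most $K/2$ devices, because Appendices B and C use the losses only through that lemma.

Assign the vector $-g_k$ to a distinct partner of each $k\in\mathcal S$, and assign $0$ to the remaining devices, so that $\sum_kg_k=0$. Fix $M'\in(M,L)$ and start from the losses $\langle g_k,w\rangle+\frac{M'}2\|w\|^2$.

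For $\varepsilon>0$, choose a smooth, compactly supported $\chi:\mathbb R^N\to[0,1]$ that equals 1 for $\|x\|\le1/\varepsilon$ and satisfies

$$\|x\|\,\|\nabla\chi(x)\|+\|x\|^2\|\nabla^2\chi(x)\|\le\varepsilon .$$

A slowly varying function of $\ln\|x\|$ has these properties. With $\tau=\sigma/\sqrt T$, add $\tau\chi(w/\tau)\langle v_k,w\rangle$ to the loss of each $k\in\mathcal S$.

For fixed $v$, the Hessians change by $O(\varepsilon^2)$. So for small $\varepsilon$ and large $T$, the instance is admissible, its level is below $\zeta$, and $w^*=-\tau Wv/M'$. On the support of the perturbation, the gradient of device $k$ is within $O_\varepsilon(\tau)$ of $g_k$. By differentiability, the mean received signal at a query $w$ therefore changes by

$$\tau\big(\chi(w/\tau)Bv+O(\varepsilon)+o(1)\big),$$

uniformly in $w$ as $T\to\infty$. Deleting the last two terms changes the law of the $T$-round transcript by $O(\varepsilon^2)+o(1)$ in relative entropy.

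The resulting transcript can be simulated from i.i.d. samples of $\mathcal N(\tau Bv,\sigma^2I)$. Multiply each sample by $\chi(w/\tau)\le1$, and add the known unperturbed mean and fresh noise. Letting $\varepsilon\to0$ sufficiently slowly with $T$, Appendix A applies and gives $\|\Lambda\|_F^2\le(M'/M)^2\mathcal E(\zeta)$. Now let $M'\downarrow M$. ∎

## Appendix E: Proof of Theorem 2

Put $\varepsilon=K\delta$, $n=\lceil\ell\rceil$ and $r_i=G\varepsilon^{i-1}$. Use linear losses with independent gradients, where $g_i$ is uniform on the sphere of radius $r_i$ for $i\le n$, and $g_i=0$ for $i>n$. All norms are deterministic, so revealing them conveys nothing.

Let $Y$ collect the received signals, and let $\omega$ be all the randomness of the scheme. Given $\omega$, each device's transmissions depend only on its own gradient. So the conditional covariance of $Y$ has trace at most $mT\sigma^2(1+nS)$, and the Gaussian entropy bound gives

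$$\sum_{i=1}^nI(g_i;Y\mid g_1,\dots,g_{i-1},\omega)\le\frac{mT}2\ln(1+nS).\tag{9}$$

Given $g_1,\dots,g_{i-1}$ and $\omega$, subtract the signals of the first $i-1$ devices from $Y$, and add the signals they would send for zero gradients. The result is a transcript of the instance $(0,\dots,0,g_i,\dots,g_K)$. Run the ES on it.

With probability at least $1-\alpha$, the vector $-KM\hat w_T$ is within $\varepsilon\max\{r_i,G_0\}$ of $\sum_{l\ge i}g_l$. Since $\sum_{l>i}r_l\le2\varepsilon r_i$, it is then within $\rho_ir_i$ of $g_i$, where

$$\rho_i=3\varepsilon\max\{1,G_0/r_i\}.$$

A ball of radius $\rho_ir_i$ contains at most a fraction $\rho_i^{N-1}$ of the sphere of radius $r_i$, by monotonicity of surface area for convex sets. Apply data processing for relative entropy to the event of success. It shows that the $i$th term of (9) is at least

$$(1-\alpha)(N-1)\ln(1/\rho_i)-\ln2 .$$

For $i\le\ell$ we have $r_i\ge G_0$, so $\rho_i=3\varepsilon$. If $\ell$ is not an integer, then $G_0=G\varepsilon^{\ell-1}$ and $\rho_n=3\varepsilon^{\ell-n+1}$. In both cases, $\sum_i\ln(1/\rho_i)=\ell\ln(1/\varepsilon)-n\ln3$. Substituting into (9) proves the theorem. ∎

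## Appendix F: Proof of Lemma 3

The ES holds its model fixed for blocks of $n=\lceil T^{3/4}\rceil$ rounds. The block average $\bar y$ has noise level $\tau=\sigma/\sqrt n$. Starting from $w=0$, the ES updates

$$w\leftarrow w-\eta\big(\psi(\bar y)+Mw\big)=w-\eta\nabla F(w)-\eta e .$$

Let $\kappa=\lceil1+L/M\rceil$. For $\eta\le1/(M\kappa)$, the exact gradient step contracts the distance to $w^*$ by the factor $1-\eta M$. With $\Delta=\mathbb E\|w-w^*\|^2$, each update therefore satisfies

$$\sqrt{\Delta_{\rm new}}\le(1-\eta M)\sqrt\Delta+\eta\,O(\tau).$$

First take $\lceil\kappa\ln T\rceil$ steps with $\eta=1/(M\kappa)$. Since $\|w^*\|\le G/M$, we have $\Delta=O(\tau^2)$ from then on. By smoothness and Chebyshev's inequality, at each later step all local gradient norms are at most $\zeta'$ with probability $1-O(\tau^2)$. When $\zeta=\zeta'=G$, this holds surely.

Next use $\eta=1/(Mj)$ for $j=\kappa+1,\dots,\kappa+n'$, where $n'\sim T/n$ is the number of remaining blocks. Expanding the square and using (6) gives

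$$j^2\Delta_j\le(j-1)^2\Delta_{j-1}+O(j\tau^3)+\tau^2\big(U(\zeta')+o(1)\big)/M^2 .$$

Sum over $j$, and note that $n'\to\infty$ while $n'\tau\to0$. The final error is at most $\sigma^2(U(\zeta')+o(1))/(M^2T)$, uniformly over the instances. ∎

## Appendix G: Proof of Theorem 3

*Part (a).* Let $\mathcal A_i$ be the set of ranges of coordinate $i$. For large $D$, its largest element is $G$. Put

$$\Omega=\max_i\ \max_{a\in\mathcal A_i}\sum_{a'\in\mathcal A_i,\ a'\ge a}(a/a')^2 .$$

Ratios of consecutive ranges diverge as $D\to\infty$, so $\Omega\to1$.

Fix $\xi\in(0,1)$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 1 on $[0,1+2\xi]$ and to 0 beyond $1+3\xi$. Put $c^2=(1-\xi^2)/((1+3\xi)^2\Omega)$, and choose $d\ge1$ with $(1+\xi)^d>K$. A device with gradient $g$, whose $i$th coordinate is $g[i]$, sends

$$c\,\chi(\|g\|/a)\,g[i]/a\quad\text{for each }i\text{ and }a\in\mathcal A_i,$$

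together with the flag $\xi(\|g\|/G)^d$. Only ranges $a\ge\|g\|/(1+3\xi)$ contribute, so the squared norm of the signal is at most $c^2(1+3\xi)^2\Omega+\xi^2=1$.

The ES *accepts* a range $a$ if $a=G$ or if the received flag is at most $A\xi((1+\xi)a/G)^d$. For coordinate $i$, it reads the copy with the smallest accepted range $a\in\mathcal A_i$ and multiplies it by $\gamma a/c$.

Let $r=\max_k\|g_k\|$. If $a\ge r$, the noiseless flag is below the threshold for $a$ by a fixed margin. If $(1+2\xi)a<r$, it is above the threshold by a fixed margin. So, except with probability exponentially small in $\tau^{-2}$, no device has attenuated the selected copy, and its range is at most the smallest $a\in\mathcal A_i$ with $a\ge r$. The flag noise is independent of the other noise. Hence (6) holds with

$$U(r)=\frac{\gamma^2}{c^2}\sum_i\min\{a^2:a\in\mathcal A_i,\ a\ge r\}.$$

It remains to bound this sum for $r$ just above $\zeta\in[G_0,G)$. The coordinates $i>q$ contribute at most $ND^{2/(J+1)}\zeta^2$. For the others, (7) gives

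$$a_{q,J}=G_0,\qquad\sum_{l=1}^ia_{l,j-1}^2=C\,a_{i,j}^2\quad(1\le j\le J),\tag{10}$$

where we used $\sum_{l\le i}\binom{l+j-2}{j-1}=\binom{i+j-1}{j}$. For large $D$,

$$G_0=a_{q,J}<a_{1,J-1}\le\dots\le a_{q,J-1}<a_{1,J-2}\le\dots\le a_{q,0}=G .$$

Let $a_{i,j}$ be the last term of this chain that does not exceed $\zeta$. Each coordinate $l\le i$ has the range $a_{l,j-1}>\zeta$, and by (10) these contribute at most $C\zeta^2$ in total. Each coordinate $i<l\le q$ has the range $a_{l,j}>\zeta$, and $a_{l,j}/a_{i,j}$ is bounded independently of $D$.

The sum is therefore at most $(1+o(1))C\zeta^2$. At $\zeta=G$ it equals $NG^2$. Lemma 3 gives $\Pi\le(1+o(1))C/(Nc^2)$, and letting $\xi\to0$ as $D\to\infty$ proves (a).

For the other two parts, note that Taylor's theorem gives (6) for any smooth decoder that is exact without noise and has bounded first and second derivatives. One may take $U(r)$ to be the largest squared Frobenius norm of its Jacobian at noiseless signals with $\max_k\|g_k\|\le r$.

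*Part (b).* Put $\vartheta=\operatorname{arsinh}D$. On its own $N$ channel uses, each device sends

$$x=\frac{\operatorname{arsinh}(\|g\|/G_0)}{\vartheta}\,\frac g{\|g\|}.$$

This map and its inverse $g=G_0\sinh(\vartheta\|x\|)\,x/\|x\|$ are smooth, including at the origin. The Jacobian of the inverse has operator norm $\vartheta(G_0^2+\|g\|^2)^{1/2}$. The ES applies the inverse, smoothly cut off outside the ball of radius 2, to each rescaled block and averages. Then $U(r)\le KN\gamma^2\vartheta^2(G_0^2+r^2)$, and Lemma 3 gives $\Pi\le2K\vartheta^2$.

*Part (c).* We first show that for all $r\ge0$ and $H,\xi>0$, there is a smooth embedding $\iota:[-H,H]^r\to(-\xi,\xi)^{r+1}$ that shortens no tangent vector. The case $r=0$ is trivial.

For the inductive step, take an embedded spiral $s:[-H,H]\to(-\xi,\xi)^2$ of speed 2, with unit normal $\mathbf n$. For small $\xi'\le\xi$, the map $(x,t)\mapsto s(x)+2t\,\mathbf n(x)$ embeds $[-H,H]\times[-\xi',\xi']$ in the same square and shortens no tangent vector. Embed the first $r-1$ inputs in $(-\xi',\xi')^r$ by induction. Then apply this planar map, with $x$ the last input and $t$ the last output coordinate.

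Now let $(n_i)$ attain (4), and fix $c\in(0,1)$. If $n_i<K$, the devices $k\ge n_i$ share one channel use for coordinate $i$, and each sends $c\gamma_kg_k[i]/(\gamma_{n_i}G)$. Linear decoding of these partial sums contributes $G^2\mathcal C(m)/c^2$ to $U(G)$.

Device $k$ collects its remaining $r_k$ coordinates in a vector $g_k'$ and sends $\iota(Hg_k'/(2G))$ on $r_k+1$ private channel uses. Choosing $\xi^2(N+1)\le1-c^2$ meets the power constraint. The total number of channel uses is $\sum_in_i+K\le m+K$.

The ES decodes each rescaled private block by nearest-point projection onto the embedded cube, followed by $\iota^{-1}$, with a smooth cutoff inside a tubular neighborhood. At transmitted points, the Jacobian of this map has operator norm at most 1. So the private blocks contribute at most $KN\gamma_1^2(2G/H)^2$ to $U(G)$. Let $c\to1$ and $H\to\infty$, and apply Lemma 3. ∎

## Appendix H: Proof of Theorem 4

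The lower bound follows from Theorem 2. For the upper bound, take $T=1$ and put $\bar r_k=\max\{\|g_k\|,G_0\}$. It suffices to deliver the sum of approximations $\hat g_k$ with $\|\hat g_k-g_k\|\le\delta\bar r_k$. Shared random masks make all messages below independent and uniform.

*The case $\ell=K$.* Device $k$ sends $j_k=\lceil\log_2(\bar r_k/G_0)\rceil$ and the point nearest to $g_k/(2^{j_k}G_0)$ in a $\delta/2$-net of the unit ball. This takes at most $N\ln(1+4/\delta)+O(1)$ nats. The Gaussian multiple-access channel supports every common rate below $\frac1{2K}\ln(1+KS)$ [21]. So $\nu(\delta)\le2K\ln(1+4/\delta)/\ln(1+KS)$. This matches the lower bound, and it implies the stated upper bound because $R(x)\le\ln(1+x)$.

*The case $\ell=1+\lambda<K$.* We use [16, Theorem 1] with $\alpha_m=1$ and equal channel and equation coefficients in $\{0,1\}^K$. At SNR $S'$ and any rate below $\frac12\ln S'$, it provides encoders for messages over a prime field $\mathbb F_p$ with the following property. A receiver that knows which devices are active decodes the sum of their messages with vanishing error probability. The encoders do not depend on the active set, and in that construction $p\to\infty$ with the block length.

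Put $\vartheta=\ln(1/\delta)$ and $\beta=\lceil\vartheta\rceil$. All devices apply a shared uniformly random rotation. Device $k$ then sets to zero the coordinates larger than $\vartheta\bar r_k/\sqrt N$ in magnitude. For small $\delta$, a standard normal $Z$ has $\mathbb E[Z^2\mathbf 1\{|Z|>\vartheta\}]<\delta^2/4$. By the law of large numbers, the discarded part has norm at most $\delta\bar r_k/2$ with probability tending to one.

Let $j_k=\lfloor\log_\beta(\bar r_k/G_0)\rfloor$. The device rounds each coordinate to a multiple of $\delta G_0\beta^{j_k}/\sqrt N$, which adds an error of norm at most $\delta\bar r_k/2$. It writes the results in base $\beta$ with signed digits, in units of $\delta G_0/\sqrt N$. Its nonzero digits lie in a window of

$$n_1=\lceil\log_\beta(\vartheta\beta/\delta+2)\rceil$$

positions starting at $j_k$. All windows lie within $n_2=n_1+\lfloor\log_\beta D\rfloor$ positions.

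The devices first send the integers $j_k$, using $o(N)$ channel uses. The remaining channel uses are divided into $n_2$ equal slots, one for each digit position. A device transmits only in the $n_1$ slots of its window, and only during the first fraction $f$ of each. It can therefore use the SNR $Sn_2/(n_1f)$.

In each slot, a device packs its $N$ digits into field symbols in base $2K\beta$, with $\lfloor\log_{2K\beta}p\rfloor$ digits per symbol. Every digit sum has magnitude below $K\beta$, so the field sum determines all digit sums, and these determine $\sum_k\hat g_k$. Each slot carries $(1+o(1))N\ln(2K\beta)$ nats. Optimizing $f$ gives

$$\nu(\delta)\le\frac{2n_2\ln(2K\beta)}{R(Sn_2/n_1)} .$$

As $\delta\to0$, we have $n_2/n_1\to\ell$ and $n_2\ln(2K\beta)\sim\ell\ln(1/\delta)$. ∎
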